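\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\reg}{\texttt{Regret}}
\newcommand{\alg}{\texttt{SONM}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Online Nonconvex Optimization with\\ Singular Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present a second-order method that tracks minimizers at which the Hessian may be singular. The minimizers may split, merge, or form continua. We assume local bounds on the second and fourth derivatives, a \L{}ojasiewicz inequality with exponent $3/4$ that allows saddle points, a good initial point, and small drift per round. With a number of queries per round that is independent of the dimension and of the horizon $T$, the dynamic regret is $O(V_T+1)$, where $V_T$ is the total variation of the minimizers. With $O(\log\log T)$ queries, the cumulative distance to the minimizers obeys the same bound. We prove three lower bounds for deterministic methods in high dimension. The order $\log\log T$ is necessary. With a fixed number of queries, regret is linear in $T$ in the worst case, even when $V_T=0$, if Hessians are unavailable or if $3/4$ is replaced by any larger exponent. The assumptions on the losses are verified for range localization through a degenerate geometry and for matrix factorization with changing rank.
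\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} online optimizer must commit to a decision $x_t\in\R^n$ before the loss $f_t$ is revealed. After playing $x_t$, it queries $f_t$ at a limited number of points and then chooses $x_{t+1}$. Past losses can no longer be queried. A second-order query returns the value, gradient and Hessian; a first-order query omits the Hessian. Let $X_t$ be the set of minimizers of $f_t$ and $f_t^*$ the minimum value. We measure performance by the tracking error $d_t=\dist(x_t,X_t)$ and the dynamic regret
\[
\reg(T)=\sum_{t=0}^T \bigl(f_t(x_t)-f_t^*\bigr).
\]
The drift and the total variation of the minimizers are
\[
v_t=\sup_{x\in X_t}\dist(x,X_{t+1}),\qquad V_T=\sum_{t=0}^{T-1}v_t .
\]
The shape of the loss may change arbitrarily between rounds.

Lesage-Landry, Taylor and Shames~\cite{onm} showed that the online Newton's method (\texttt{ONM}) has $O(V_T+1)$ regret without convexity. They assume that the Hessian at the optimum has smallest singular value at least $h>0$. The admissible initial error and drift vanish with $h$, and in the region where the analysis applies a minimization problem is strongly convex. This excludes events that are typical of nonconvex problems: a minimizer splits in two, a matrix changes rank, or a target crosses the line of its sensors. They suggest an extension to singular Hessians, and they expect that first-order methods cannot match their bound. We address both points for minimization.

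We propose the singular online Newton's method (\alg). It applies to losses with locally bounded second and fourth derivatives whose minimizers are at most quartically flat, in the sense of a \L{}ojasiewicz inequality with exponent $3/4$ (Definition~\ref{def:class}). As in~\cite{onm}, the initial error and the drift per round must be small, but the thresholds involve no lower bound on the eigenvalues of the Hessian. Our results are as follows.
\begin{itemize}
\item \alg{} has $O(V_T+1)$ regret with a number of queries per round that depends on neither $n$ nor $T$ (Theorem~\ref{th:main}).
\item With $O(\log\log T)$ queries per round, $\sum_t d_t=O(V_T+1)$ (Corollary~\ref{cor}). For deterministic methods in high dimension, this order is necessary (Theorem~\ref{th:loglog}).
\item In high dimension, every deterministic first-order method with a fixed number of queries per round has linear regret on this class, even if the minimizer never moves. The same holds for second-order methods once the exponent exceeds $3/4$ (Theorem~\ref{th:linear}).
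\end{itemize}
Thus $3/4$ is the exact limit of the dimension-free guarantee, and Hessians are needed to reach it. Unlike \texttt{ONM}, the method takes several steps per round, which is unavoidable in general (Remark~\ref{rem:single}), and it does not track saddle points.

Fast convergence on a fixed loss does not give these bounds. At distance $d$ from the minimizers, the optimality gap can be anywhere between $d^4$ and $d^2$. Reducing the gap by a constant factor therefore certifies only a new distance of order $\sqrt d$, and a change of loss erases any progress that is not progress in distance. Our main step is an update that strictly reduces the distance with a bounded number of queries.

\emph{Related work.} Regret of order $V_T+1$ is known for smooth strongly convex losses~\cite{mokhtari} and for smooth convex losses with interior minimizers~\cite{yang}. Reference~\cite{zhang} uses several queries per round, allows sets of minimizers under quadratic growth, and bounds the regret by the squared path length. Nonconvex results include those for weakly pseudo-convex losses~\cite{gao}, Polyak--\L{}ojasiewicz regions~\cite{mulvaney}, and locally strongly convex localization losses~\cite{pun}. These conditions exclude saddle points arbitrarily close to the minimizers, which we allow.

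For a fixed loss, cubic regularization has a linear rate for \L{}ojasiewicz exponents up to $2/3$~\cite{zhou}. Reference~\cite{davis} obtains nearly linear local convergence under fourth-order growth, for an isolated minimizer or a Hessian of constant rank on the solution set. He and Zhang~\cite{he} match the complexity of third-order methods for nonconvex functions, up to logarithms, using only gradients and Hessians. Our Lemma~\ref{lem:two} is a static estimate in the same spirit, and we use it only as a tool.

Several ingredients have precedents. Third derivatives are controlled by second and fourth derivatives for nonnegative functions in~\cite{fefferman} and for convex functions in~\cite{nesterov}. Asymmetric two-point steps exploit third-order smoothness in~\cite{guilty}. Our regularization is the analogue of the Levenberg--Marquardt rule in~\cite{fan}. A Newton step is followed by a projection in~\cite{solodov}, for monotone equations. The lower bounds use resisting oracles and chain functions as in~\cite{carmon}; online chain constructions for strongly convex losses appear in~\cite{madden}.

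\section{Preliminaries}
This section defines the class of losses and analyzes the two steps from which the method is built.

\subsection{Background}
Let $f$ take a constant value $f^*$ on a nonempty closed set $X$. Write $d(x)=\dist(x,X)$, $G(x)=f(x)-f^*$, and
\[
\nu(x)=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}.
\]

\begin{definition}[Admissible losses]\label{def:class}
Let $L,\beta>0$ and $\kappa\ge1$. We write $f\in\F(L,\beta,\kappa)$ if $f$ is $C^4$ on a neighborhood of $U=\{x:d(x)\le\beta\}$ and, on $U$,
\begin{enumerate}
\item $G>0$ outside $X$;
\item $\nm{\nabla^2f}\le L\beta^2$ and $\nm{\nabla^4f}\le L$;
\item $G\le\kappa\max\{L^{-1/3}\nm{\nabla f}^{4/3},\,L^{-1}\nu^2\}$.
\end{enumerate}
\end{definition}

The first term in Assumption~3 is the \L{}ojasiewicz inequality $G^{3/4}\le\mathrm{const}\cdot\nm{\nabla f}$. It holds near a nondegenerate minimizer and also for $\nm x^4$. The second term admits saddle points and local maxima. For example, $(x^2-\lambda)^2$ is admissible uniformly as $\lambda$ passes through zero. The set $X$ may consist of local minimizers, in which case regret refers to their value.

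Replacing $f(x)$ by $f(\beta x)/(L\beta^4)$ gives $L=\beta=1$. We use these units in the algorithm and in its analysis. Then
\begin{equation}\label{eq:basic}
\nm{\nabla f}\le d,\qquad G\le d^2/2\qquad\text{on }U.
\end{equation}
The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. We use the polarization inequality: in any norm, a symmetric trilinear form is bounded on unit vectors by $9/2$ times the supremum of its diagonal values.

\subsection{Two second-order steps}
Fix $f\in\F(1,1,\kappa)$ and a point $x$ with $0<d(x)\le1/100$. Put $G=G(x)$, $g=\nabla f(x)$, $H=\nabla^2f(x)$, and
\[
q(s)=g^\top s+\tfrac12s^\top Hs,\quad E(s)=f(x+s)-f(x)-q(s).
\]
For $\nm s\le1/2$ we have $x+s\in U$ and $|E(s)-\frac16\nabla^3f(x)[s]^3|\le\nm s^4/24$. The cubic terms cancel in the following average:
\begin{equation}\label{eq:avg}
\tfrac89f(x+\tfrac s2)+\tfrac19f(x-s)\le f(x)+\tfrac13q(s)+\tfrac1{144}\nm s^4 .
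\end{equation}
We first show that being bounded below forces the quadratic model to be accurate.

\begin{lemma}[Model accuracy]\label{lem:model}
We have $H\succeq-\sqrt G I$. Define $|s|_x^2=s^\top(H+2\sqrt GI)s\ge\sqrt G\nm s^2$. For all $s$,
\begin{equation}\label{eq:gT}
|g^\top s|\le4\sqrt G\,|s|_x,\quad |\nabla^3f(x)[s]^3|\le1600\,|s|_x\nm s^2 .
\end{equation}
If $\nm s^4\le G$, and either $q(s)\le0$ or $f(x+s)\le f(x)$, then
\begin{equation}\label{eq:E}
|E(s)|\le A\sqrt G\,\nm s^2,\qquad A=2\cdot10^5 .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:basic}, all points used below are within $1/2$ of $x$. Adding $G(x\pm s)\ge0$ gives $2G+s^\top Hs+\nm s^4/12\ge0$. Taking $\nm s^2=4\sqrt G$ proves the bound on $H$.

If $|s|_x^2=G$, then $\nm s^4\le G$. The left side of~\eqref{eq:avg} is at least $f^*$, so $-g^\top s\le3G+G/2+G/48\le4G$. Homogeneity gives the first part of~\eqref{eq:gT}.

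Let $u$ be a unit vector, $\lambda=|u|_x^2\in[\sqrt G,2]$, and $\tau=\sqrt\lambda/4$. Expanding $\frac23G(x-\tau u/2)+\frac13G(x+\tau u)\ge0$ yields
\[
0\le G+\frac{\tau^2\lambda}4+\frac{\tau^3}{24}\nabla^3f(x)[u]^3+\frac{\tau^4}{64}.
\]
Since $G\le\lambda^2$, we get $-\nabla^3f(x)[u]^3\le1600\sqrt\lambda$. Applying this to $\pm u$ proves the second part of~\eqref{eq:gT}.

Finally, let $\nm s^4\le G$. Then
\[
|E(s)|\le(300|s|_x+\sqrt G)\nm s^2\le300\sqrt G|s|_x+G.
\]
Either hypothesis gives $q(s)\le|E(s)|$, while $q(s)\ge\frac12|s|_x^2-4\sqrt G|s|_x-G$. Hence $|s|_x\le609\sqrt G$, and~\eqref{eq:E} follows.
\end{proof}

\begin{definition}[Two-sided step]
Let $s$ minimize $q(s)+\frac14\nm s^4$, and let $-D(x)$ be the minimum value. The two-sided step moves to whichever of $x+s/2$ and $x-s$ has the smaller loss.
\end{definition}

\begin{lemma}[Two-sided descent]\label{lem:two}
There is $\sigma=c\kappa^{-3/2}\le1/3$ such that
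\begin{equation}\label{eq:D}
\sigma G\le D(x)\le3G .
\end{equation}
The two-sided step has length at most $2G^{1/4}$, and its endpoint has gap at most $(1-\sigma/3)G$.
\end{lemma}

\begin{proof}
Write $D=D(x)$. The minimizer $s$ satisfies $g^\top s\le0$ and $g^\top s+s^\top Hs+\nm s^4=0$. Therefore $D=\frac14\nm s^4-\frac12g^\top s\ge\frac14\nm s^4$. Also $\nm s^4\le(\nm s+\nm s^2)/100$, so $\nm s\le1/2$. By~\eqref{eq:avg}, the step lowers the loss by at least $D/3$. This gives $D\le3G$ and $\nm s\le2G^{1/4}$. It remains to prove the lower bound in~\eqref{eq:D}.

Put $\varepsilon=D/G$, which is positive by Assumption~3. We may suppose that $\varepsilon$ is below a small absolute constant. For every $s$ we have $q(s)\ge-D-\nm s^4/4$. Testing this on a bottom eigenvector with $\nm s^2=\nu(x)$, and then on vectors with $|s|_x^2=D$, gives
\begin{equation}\label{eq:small}
\nu(x)\le2\sqrt D,\qquad |g^\top s|\le2\sqrt D\,|s|_x\quad\text{for all }s.
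\end{equation}
Now let $s$ minimize $f(x+s)+2A\sqrt G\nm s^2$ over $\nm s\le1/2$, and set $y=x+s$. Comparison with $s=0$ shows that $\nm s^4\le G$ and $f(y)\le f(x)$. Thus $s$ is an interior minimizer and~\eqref{eq:E} applies. It gives
\[
0\ge q(s)+A\sqrt G\nm s^2\ge g^\top s+\tfrac12|s|_x^2 .
\]
By~\eqref{eq:small}, $|s|_x\le4\sqrt{\varepsilon G}$, and so $\nm s^2\le16\varepsilon\sqrt G$. Consequently,
\begin{align*}
\nm{\nabla f(y)}&=4A\sqrt G\nm s\le C\sqrt\varepsilon\,G^{3/4},\\
G(y)&\ge G-D-\tfrac14\nm s^4-A\sqrt G\nm s^2\ge G/2 .
\end{align*}
By~\eqref{eq:gT}, $|\nabla^3f(x)[a]^3|\le1600|a|_x^3/\sqrt G$ for all $a$. Polarizing in the norm $|\cdot|_x$, we obtain for each unit vector $u$
\begin{align*}
u^\top\nabla^2f(y)u&\ge u^\top Hu-C\sqrt\varepsilon\,|u|_x^2-\tfrac12\nm s^2\\
&\ge(1-C\sqrt\varepsilon)u^\top Hu-C'\sqrt{\varepsilon G}.
\end{align*}
With~\eqref{eq:small}, this shows $\nu(y)\le C\sqrt{\varepsilon G}$. Assumption~3 at $y$ now gives $G/2\le C\kappa\varepsilon^{2/3}G$. Hence $\varepsilon\ge c\kappa^{-3/2}$.
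\end{proof}

Set $b=24/\sigma$ and $\gamma=(300b)^{-2}$. The next lemma keeps all iterates in the region where the estimates hold.

\begin{lemma}[Confinement]\label{lem:stay}
Consider a sequence that starts at a point with $d\le\gamma$. Suppose that no step increases $G$ and that each step from a point $y$ has length at most $2G(y)^{1/4}$. Then every point of the sequence satisfies $d\le bG^{1/4}\le1/100$.
\end{lemma}

\begin{proof}
Let $W=\{d+bG^{1/4}\le1/100\}$. A two-sided step increases $d$ by at most $2G^{1/4}$ and decreases $bG^{1/4}$ by at least $b(\sigma/12)G^{1/4}=2G^{1/4}$. So it preserves $W$. From any point of $W$, repeated two-sided steps converge to a point of $X$ along a path of length at most $bG^{1/4}$. Hence $d\le bG^{1/4}$ on $W$.

The given sequence starts in $W$ and satisfies $G^{1/4}\le\sqrt\gamma$, by~\eqref{eq:basic}. If one of its points is in $W$, the next has $d+bG^{1/4}\le(2b+2)\sqrt\gamma\le1/100$. Induction completes the proof.
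\end{proof}

By~\eqref{eq:D}, the gap can be estimated without knowing $f^*$. Define $r(x)=(D(x)/\sigma)^{1/4}$ and $\rho(x)=2Ar(x)^2$, so that
\begin{equation}\label{eq:r}
G\le r^4\le3G/\sigma,\qquad 2A\sqrt G\le\rho\le C\sqrt{G/\sigma}.
\end{equation}
On $X$ we have $D=r=0$.

\begin{definition}[Regularized Newton step]
With $\rho=\rho(x)$, the step moves to $y=x-(H+2\rho I)^{-1}g$. This point minimizes the strictly convex model
\[
M(u)=f(x)+q(u-x)+\rho\nm{u-x}^2 .
\]
\end{definition}

\begin{lemma}[Proximal inequality]\label{lem:prox}
The following hold.
\begin{enumerate}
\item If $M(u)\le f(x)$, then $\nm{u-x}\le G^{1/4}$ and $f(u)+\frac\rho2\nm{u-x}^2\le M(u)$.
\item If $u\in U$ and $f(u)+2\rho\nm{u-x}^2\le f(x)$, then $M(u)\le f(u)+2\rho\nm{u-x}^2$.
\end{enumerate}
In particular, for every $u\in U$,
\begin{equation}\label{eq:prox}
G(y)+\tfrac\rho2\nm{y-x}^2\le G(u)+2\rho\nm{u-x}^2 .
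\end{equation}
\end{lemma}

\begin{proof}
Put $s=u-x$. In the first case $q(s)\le0$ and, by~\eqref{eq:gT},
\[
0\ge q(s)+\rho\nm s^2\ge-8G+(\rho-\sqrt G)\nm s^2 .
\]
In the second case $f(u)\le f(x)$ and $2\rho\nm s^2\le G$. In both cases $\nm s^4\le G$, so~\eqref{eq:E} gives $|E(s)|\le\frac\rho2\nm s^2$. This proves both claims. Since $M(y)\le M(x)=f(x)$, the first claim applies to $y$. If $u$ satisfies the hypothesis of the second claim, \eqref{eq:prox} follows from $M(y)\le M(u)$. Otherwise it follows from $M(y)\le f(x)$.
\end{proof}

Thus one linear solve competes with every point of $U$, although $f$ need not be convex.

\section{Singular Online Newton's Method}
Algorithm~\ref{alg} describes \alg. It first takes $K+1$ Newton steps and computes an upper bound $\delta$ on the tracking error. If $\delta$ is not too small relative to the fourth root of the gap, two-sided steps halve the error. Otherwise the model supplies an ellipsoid that contains the nearest minimizer, and the \emph{original} decision is projected onto it.

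For an integer $K\ge1$, we set
\begin{equation}\label{eq:param}
\theta=c_1\sigma10^{-K},\qquad N=\lceil C_1\sigma^{-1}(K+\ln\sigma^{-1})\rceil .
\end{equation}
The absolute constants $c_1$ (small) and then $C_1$ (large) are fixed in the proof of Lemma~\ref{lem:round}. A round uses at most $K+2+2N$ queries. The method needs $L$, $\beta$ and $\kappa$, but not $f_t^*$ or $v_t$.

\begin{algorithm}[t]
\caption{Singular Online Newton's Method (\alg)}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots,T$}
\STATE Play $x_t$. All steps below use the loss $f_t$.
\STATE From $y_0=x_t$, take regularized Newton steps to $y_1,\dots,y_{K+1}$. If some $r(y_j)=0$, set $x_{t+1}=y_j$ and end the round.
\STATE Set $\delta=\nm{y_{K+1}-x_t}+b\,r(y_{K+1})$.
\IF{$\delta\ge\theta\,r(y_K)$}
\STATE Take $N$ two-sided steps from $y_K$ to obtain $x_{t+1}$.
\ELSE
\STATE Let $M$ be the model at $y_K$ and $\Delta=2\cdot9^K\rho(y_K)\delta^2$.
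\STATE Let $x_{t+1}$ be the Euclidean projection of $x_t$ onto $\mathcal E=\{u:M(u)\le M(y_{K+1})+\Delta\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout this section, $\eta=2^{-K}$ and $p=1/(1-\eta)\in(1,2]$.

\begin{lemma}[Distance reduction]\label{lem:round}
Let $f\in\F(1,1,\kappa)$ and $d=d(x)\le\gamma$. One round of \alg{} from $x$ returns a point $x^+$ with
\[
d(x^+)\le d-d^p/2 .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:stay} applies to all Newton and two-sided steps. If the round ends early, then $x^+\in X$ and we are done. Otherwise write $G_j$, $r_j$, $\rho_j$ for the values at $y_j$. The $G_j$ are positive and nonincreasing.

Let $x^*\in X$ be nearest to $x$. Taking $u=x^*$ in~\eqref{eq:prox} gives $\nm{y_{j+1}-y_j}\le2\nm{y_j-x^*}$. Hence
\begin{equation}\label{eq:3j}
\nm{y_j-x^*}\le3^jd,\qquad G_{K+1}\le2\rho_K9^Kd^2 .
\end{equation}
Since $d(y_{K+1})\le br_{K+1}$, it follows from~\eqref{eq:r} and~\eqref{eq:3j} that
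\begin{equation}\label{eq:delta}
d\le\delta\le C\sigma^{-2}3^K\bigl(d+\sqrt{r_Kd}\bigr).
\end{equation}

\emph{Case (i): $\delta\ge\theta r_K$.} By~\eqref{eq:delta}, $r_K\le C\sigma^{-4}9^K\theta^{-2}d$. Lemmas~\ref{lem:two} and~\ref{lem:stay} give $d(x^+)\le b\,e^{-\sigma N/12}r_K$. For $C_1$ large in~\eqref{eq:param}, this is at most $d/2\le d-d^p/2$.

\emph{Case (ii): $\delta<\theta r_K$.} By~\eqref{eq:r}, for $c_1$ small,
\begin{equation}\label{eq:Delta}
2\Delta\le C\sigma^{-1}9^K\theta^2G_K\le G_K .
\end{equation}
By~\eqref{eq:3j} and~\eqref{eq:delta}, $2\rho_K\nm{x^*-y_K}^2\le\Delta$. Both parts of Lemma~\ref{lem:prox}, applied at $y_K$, then give
\[
f^*\le M(y_{K+1})\le M(x^*)\le f^*+\Delta .
\]
So $x^*\in\mathcal E$, and $M\le f^*+2\Delta\le f(y_K)$ on $\mathcal E$. The first part of Lemma~\ref{lem:prox} shows that $x^+\in U$ and $\Gamma:=G(x^+)\le2\Delta$. With $a=\nm{x^+-x}$, the projection onto the convex set $\mathcal E$ satisfies
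\begin{equation}\label{eq:fejer}
d(x^+)^2\le d^2-a^2 .
\end{equation}

It remains to bound $a$ from below. We do so by using $x^+$ as the comparison point for the Newton steps already taken. Put $a_j=\nm{x^+-y_j}$. By~\eqref{eq:prox},
\[
G_{j+1}+\tfrac{\rho_j}2\nm{y_{j+1}-y_j}^2\le\Gamma+2\rho_ja_j^2 .
\]
This gives $a_{j+1}^2\le10a_j^2+\Gamma/\sqrt{G_j}$, and therefore $a_j^2\le10^j(a^2+\Gamma/\sqrt{G_j})$. Substituting back, for $j<K$,
\[
G_{j+1}\le C\sigma^{-1/2}10^K\bigl(\Gamma+a^2\sqrt{G_j}\bigr).
\]
By~\eqref{eq:Delta}, the term with $\Gamma$ is at most $C\sigma^{-3/2}90^K\theta^2G_K$, which is at most $G_{j+1}/2$ for $c_1$ small. Thus $G_{j+1}\le\sqrt{ZG_j}$ with $Z=C\sigma^{-1}100^Ka^4$. Iterating gives $G_K\le Z^{1-\eta}G_0^\eta$. Since $G_0\le d^2$ and $d\le\delta<\theta r_K$,
\[
d^4\le\frac{3\theta^4G_K}\sigma\le\frac{C\theta^4100^K}{\sigma^2}\,a^{4(1-\eta)}d^{2\eta}\le a^{4(1-\eta)}d^{2\eta},
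\]
again for $c_1$ small. Hence $a^2\ge d^{1+p}$, and~\eqref{eq:fejer} yields $d(x^+)\le d\sqrt{1-d^{p-1}}\le d-d^p/2$.
\end{proof}

We can now state the main result, in the original units.

\begin{theorem}[Regret bound for \alg]\label{th:main}
Let $\gamma=c\kappa^{-3}$ be as above and let $K\ge1$. Suppose that
\begin{enumerate}
\item $f_t\in\F(L,\beta,\kappa)$ for all $t$;
\item $d_0\le\gamma\beta$;
\item $v_t\le\gamma^2\beta/2$ for all $t$.
\end{enumerate}
Then \alg{} uses $O(\kappa^{3/2}(K+\log\kappa))$ queries per round, keeps $d_t\le\gamma\beta$, and satisfies
\begin{align}
\sum_{t=0}^T(d_t/\beta)^p&\le2(d_0+V_T)/\beta,\label{eq:sum}\\
\reg(T)&\le L\beta^3(d_0+V_T).\label{eq:regret}
\end{align}
In particular, $K=1$ suffices for $O(V_T+1)$ regret.
\end{theorem}

\begin{proof}
Take $L=\beta=1$. If $d_t\le\gamma$, Lemma~\ref{lem:round} and the definition of $v_t$ give
\begin{equation}\label{eq:rec}
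d_{t+1}\le d_t-d_t^p/2+v_t .
\end{equation}
The map $d\mapsto d-d^p/2$ is nondecreasing on $[0,1]$, and $\gamma^p\ge\gamma^2$. So $d_t\le\gamma$ for all $t$ by induction. Summing~\eqref{eq:rec} over $t<T$ and using $d_T^p/2\le d_T$ proves~\eqref{eq:sum}. By~\eqref{eq:basic}, the regret in round $t$ is at most $d_t^2/2\le d_t^p/2$, which proves~\eqref{eq:regret}.
\end{proof}

Larger values of $K$ bring the guarantees close to those available for nondegenerate minimizers.

\begin{corollary}[Refined bounds]\label{cor}
Under the assumptions of Theorem~\ref{th:main} with $L=\beta=1$, let $\bar v=\max_tv_t$. Then:
\begin{enumerate}
\item $\reg(T)\le2d_0+40\sum_{t<T}v_t^{2-2\eta}$;
\item $d_t\le\max\{d_0,(2\bar v)^{1-\eta}\}$ for all $t$;
\item if $2^K\ge\log_2(T+1)$, then $\sum_{t=0}^Td_t\le2+4(d_0+V_T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $k=3-p\in[1,2]$ and $w=(4v_t)^{1/p}\le1$. If $d_t\ge w$, then~\eqref{eq:rec} gives $d_{t+1}\le d_t-d_t^p/4$, so $d_{t+1}^k\le d_t^k-d_t^2/4$. If $d_t<w$, then $d_{t+1}^k-d_t^k\le k(2w)^{k-1}v_t\le w^2$. In both cases,
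\[
d_t^2/4\le d_t^k-d_{t+1}^k+20v_t^{2/p}.
\]
Summing and using~\eqref{eq:basic} proves the first claim. The second follows from~\eqref{eq:rec} by induction. For the third, H\"older's inequality and~\eqref{eq:sum} give $\sum_td_t\le(T+1)^\eta(2d_0+2V_T)^{1-\eta}$, and $(T+1)^\eta\le2$.
\end{proof}

\section{Lower Bounds}
We now show that the main features of these results are necessary. A method in this section is deterministic, starts from a prescribed $x_0$, and makes $m\ge1$ adaptive queries per round. Its memory and computation are unlimited, and it may know $T$. We assume $n\ge8m(T+1)$. The proofs are in the Appendices.

\begin{theorem}[Cost of accurate tracking]\label{th:loglog}
Let $v>0$ be small enough that $h=v^{-1/(3\cdot2^m+1)}\ge\max\{100,m\}$. For every second-order method there are quartic polynomials $f_t\in\F(1,1,30)$, each with a single minimizer, such that $d_0=hv$, all $v_t\le v$, and
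\[
d_t\ge hv\ge v^{1-2^{-m-2}}\qquad\text{for }t=0,\dots,T.
\]
\end{theorem}

Together with Corollary~\ref{cor}, this shows that the best exponent of the drift in the tracking error approaches $1$ exponentially in the number of queries, and no faster. Now take $v=1/T$ and $m\le\frac12\log_2\log_2T$. For large $T$, the assumptions of Theorem~\ref{th:main} hold and $V_T\le1$, but
\[
\sum_{t=0}^Td_t\ge2^{\sqrt{\log_2T}/4}.
\]
Hence, for fixed $\kappa\ge30$, a dimension-free $O(V_T+1)$ bound on the cumulative tracking error takes $\Theta(\log\log T)$ queries per round.

\begin{theorem}[Linear regret with a fixed minimizer]\label{th:linear}
There is an absolute constant $\kappa_0$ with the following property. Fix $m\ge1$, $\gamma'>0$ and $\vartheta\in(3/4,1)$. There is $\epsilon>0$, independent of $T$ and $n$, such that:
\begin{enumerate}
\item[(a)] every first-order method has $\reg(T)\ge\epsilon T$ on some losses in $\F(1,1,\kappa_0)$;
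\item[(b)] every second-order method has $\reg(T)\ge\epsilon T$ on some losses that satisfy Assumptions~1 and~2 of Definition~\ref{def:class} with $L=\beta=1$, and $G^\vartheta\le\kappa_0\nm{\nabla f}$ on $U$.
\end{enumerate}
In both cases the losses are quartic polynomials with exactly one stationary point. This point is the same in all rounds, so $V_T=0$, and $d_0\le\gamma'$.
\end{theorem}

Part (a) separates first- and second-order methods by the order of the regret, on a class that Theorem~\ref{th:main} covers. Part (b) shows that $3/4$ is sharp. Since the losses are quartic, bounds on higher derivatives would not move this threshold.

\begin{remark}\label{rem:single}
The losses in part (b) also belong to $\F(1,1,\kappa)$ for some $\kappa$ that depends only on $m$. The number of queries in Theorem~\ref{th:main} must therefore grow with $\kappa$. In particular, no deterministic single-query method has this guarantee for all $\kappa$.
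\end{remark}

\section{Examples}
We verify Definition~\ref{def:class} for two problems in which the Hessian at the minimizer can become singular.

\subsection{Localization through the sensor plane}
Consider the range least-squares loss of~\cite{onm} with sensors at $(a_i,0)$, where the $a_i$ affinely span $\R^{n-1}$. This covers collinear sensors in the plane and three noncollinear sensors in space. With measured ranges $\ell_i$, the loss is $f(\bar x,y)=\varphi(\bar x,y^2)$, where
\[
\varphi(\bar x,w)=\sum_i\Bigl(\sqrt{\nm{\bar x-a_i}^2+w}-\ell_i\Bigr)^2 .
\]
For exact ranges, the minimizers are the target and its mirror image. When the target reaches $y=0$, they merge and the Hessian is singular, so the analysis of \texttt{ONM} does not apply.

Suppose that the target stays in a compact set containing no sensor. For exact ranges from $(\bar x^\circ,y^\circ)$, the only zero of $\varphi$ is $(\bar x^\circ,(y^\circ)^2)$. The Hessian of $\varphi$ there is positive definite, because the vectors $(\bar x^\circ-a_i,1/2)$ span $\R^n$. By compactness and coercivity, the following holds uniformly for all sufficiently small measurement errors. The function $\varphi$ has a unique minimizer $(\bar x^*,w^*)$ over $w\ge0$, and $\mu I\preceq\nabla^2\varphi\preceq\bar\mu I$ on a ball of fixed radius around it, for some $\mu,\bar\mu>0$. Assumptions~1 and~2 follow for small $\beta$ and large $L$.

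Strong convexity gives $G\le\nm{\varphi_{\bar x}}^2/(2\mu)+J$, where
\[
J=\varphi_w\cdot(w-w^*)-\tfrac\mu2(w-w^*)^2\le\varphi_w^2/(2\mu).
\]
The first term is at most a constant times $\nm{\nabla f}^{4/3}$ on $U$. To bound $J$, use $f_y^2=4w\varphi_w^2$ and $f_{yy}=2\varphi_w+4w\varphi_{ww}$.
\begin{itemize}
\item If $\varphi_w\ge0$, then also $J\le w\varphi_w$, so $J^3\le f_y^4/(32\mu)$.
\item If $\varphi_w<0$ and $4\bar\mu w\le|\varphi_w|$, then $f_{yy}\le-|\varphi_w|$, so $J\le\nu^2/(2\mu)$.
\item Otherwise $|\varphi_w|^3\le\bar\mu f_y^2$, so $J\le(\bar\mu f_y^2)^{2/3}/(2\mu)$.
\end{itemize}
Assumption~3 therefore holds with a uniform $\kappa$. Subject to the conditions on $d_0$ and $v_t$ in Theorem~\ref{th:main}, the regret is $O(V_T+1)$ however often the target crosses the plane and however long it stays there. For exact ranges, $V_T$ is at most the length of the target's path.

\subsection{Matrix factorization with changing rank}
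Let $f_t(Y)=\nm{YY^\top-S_t}_F^2$, where $Y$ has $k$ columns and $0\preceq S_t\preceq I$ has rank at most $k$. Assumptions~1 and~2 hold with $\beta=1$ and an absolute $L$. Let $Z$ be the minimizer nearest to $Y$, and put $P=Y-Z$. By~\cite[Lemma~6]{ge}, $\nm{PP^\top}_F^2\le2f_t(Y)$. Hence $\nm P_F^4\le2kf_t(Y)$. Following~\cite{ge}, direct expansion at $Y$ gives
\[
\nabla^2f_t[P,P]=2\nm{PP^\top}_F^2-6f_t+4\ip{\nabla f_t}P .
\]
It follows that $2f_t\le4\nm{\nabla f_t}(2kf_t)^{1/4}+\nu(2kf_t)^{1/2}$. Thus Assumption~3 holds with $\kappa=O(k)$, whatever the rank of $S_t$ and however small its nonzero eigenvalues.

\section{Conclusion}
We have shown that $O(V_T+1)$ dynamic regret does not require an invertible Hessian. Given a good initial point and small drift, a fixed number of second-order queries per round suffices on the class of Definition~\ref{def:class}. For deterministic methods in high dimension, neither the use of Hessians nor the exponent $3/4$ can be relaxed, and the same bound on the cumulative tracking error costs $\Theta(\log\log T)$ queries per round. We have not optimized the constants or the dependence on $\kappa$. Lower bounds for randomized methods and the tracking of degenerate saddle points remain open.

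\appendices
\section{Proof of Theorem~\ref{th:loglog}}
The notation in each appendix is local, and we take $x_0=0$.

\emph{A single loss.} Put $r=hv=h^{-3\cdot2^m}$, $a=r/h$ and $r'=(r^2-ma^2)^{1/2}$. Let $e_1,\dots,e_{m+1}$ be orthonormal, and write $x_j=\ip{e_j}x$ in this construction. Let $x^*=\sum_ja_je_j$, where $a_j=a$ for $j\le m$ and $a_{m+1}=r'$. Then $\nm{x^*}=r$. Define
\[
\lambda_j=r^2h^{6(2^{m+1-j}-1)},\qquad\alpha_j=\lambda_j/a .
\]
We have $r^2\le\lambda_j\le1$, $\lambda_j\le h^{-6}\lambda_{j-1}$ and $\sqrt{\lambda_{j-1}}=h^3\lambda_j/r$. Let
\[
P(x)=\nm x^4+\lambda_1x_1^2+\sum_{j=2}^{m+1}\bigl(\alpha_jx_{j-1}x_j^2-\zeta_jx_{j-1}^2x_j\bigr).
\]
Choose $\zeta_{m+1},\dots,\zeta_2$ in turn so that $\partial_jP(x^*)=0$ for $j\ge2$:
\[
\zeta_ja^2=(4r^2+2\lambda_j)a_j+\alpha_{j+1}a_{j+1}^2-2\zeta_{j+1}a_ja_{j+1}.
\]
Terms with index $m+2$ are zero. This implies
\[
|\zeta_j|a\le6h\lambda_j+h^2\lambda_{j+1}+2h|\zeta_{j+1}|a,
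\]
and backward induction gives $|\zeta_j|a\le7h\lambda_j$. With $z=x-x^*$, define
\[
f(x)=P(x)-P(x^*)-\ip{\nabla P(x^*)}z .
\]
Here $\nabla P(x^*)$ is a multiple of $e_1$. All scalar coefficients are independent of the vectors $e_j$.

Expand $f=B(z)+Q(z)+S(z)$. The contribution of $\nm x^4$ is the convex function
\[
B(z)=2r^2\nm z^2+(2\ip{x^*}z+\nm z^2)^2\ge\nm z^4/8 ,
\]
where the inequality follows by treating $\nm z\le4r$ and $\nm z\ge4r$ separately. The forms $Q$ and $S$ are the remaining quadratic and cubic parts. Put $Q_0=\sum_j\lambda_jz_j^2$. Then
\[
|Q-Q_0|\le\sum_{j\ge2}\lambda_j\bigl(16h|z_{j-1}z_j|+7h^2z_{j-1}^2\bigr)\le Q_0/4 .
\]
Moreover, $\alpha_j+|\zeta_j|\le8h^2\lambda_j/r=(8/h)\sqrt{\lambda_{j-1}}$. The Cauchy--Schwarz inequality gives
\[
|S|\le(8/h)\sqrt{Q_0}\,\nm z^2\le(B+Q)/7 .
\]
Hence $f\ge\frac67(B+Q)\ge\nm z^4/10$ and, by convexity of $B$,
\[
\ip{\nabla f}z\ge B+2Q+3S\ge\tfrac47(B+Q)\ge f/2 .
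\]
So $x^*$ is the only minimizer, and $f\le6\nm{\nabla f}^{4/3}$. Also $\nm{\nabla^4f}\le24$. For $\nm z\le1$, the Hessians of $B$, $Q$ and $S$ have norms at most $48$, $3$ and $3$. Therefore $f/100\in\F(1,1,30)$.

Suppose that $j\le m$ and that $x$ is orthogonal to $e_j,\dots,e_{m+1}$. Every cubic term of $P$ with index above $j$ is then a product of three factors that vanish at $x$. Thus the answer to a second-order query at $x$ depends only on $e_1,\dots,e_j$.

\emph{The adversary.} At the $j$th query of round $t$, choose a unit vector $e_{t,j}$. It is orthogonal to all previously chosen vectors and to all decisions and queries so far, including the present one. After round $T$, choose $u_{T+1}$ in the same way. The dimension is large enough for these choices. Define unit vectors $u_t$ and centers $o_t$ by
\[
ru_t=a\sum_{j=1}^me_{t,j}+r'u_{t+1},\qquad o_t=a\sum_{\tau<t}\sum_{j=1}^me_{\tau,j}.
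\]
Let $f_t(x)=f(x-o_t)/100$, built from the frame $(e_{t,1},\dots,e_{t,m},u_{t+1})$. The vector $u_{t+1}$ is a combination of vectors chosen after round $t$. By the preceding paragraph, each answer is determined by the vectors already chosen, so the construction is consistent.

The minimizer of $f_t$ is $o_t+ru_t=o_{t+1}+r'u_{t+1}$. Hence $v_t=r-r'\le ma^2/r\le v$. Both the decision in round $t$ and $o_t$ are orthogonal to $u_t$, so $d_t\ge r$, with equality at $t=0$. \hfill$\square$

\section{Proof of Theorem~\ref{th:linear}}
Split $x=(\xi,\chi)$ into two blocks of dimension at least $4m(T+1)$. Take orthonormal $e_1,\dots,e_m$ in the first block and a unit vector $u$ in the second. Write $\xi_j=\ip{e_j}\xi$, $z=\ip u\chi$, and $x^\circ=(0,u)$. Let
\[
P_0=\nm\xi^2+\nm\xi^4+3\nm\chi^4-4z^3+1 .
\]
Its only stationary points are $0$ and $x^\circ$, with $P_0(x^\circ)=0$ and $\nabla^2P_0(x^\circ)\succeq2I$. With $s=m^{-1/2}\sum_j\xi_j$ and $\xi_{m+1}:=z$, define
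\[
R_1=s(1+z-2z^2),\qquad R_2=(1-z^3)\xi_1+\sum_{j=1}^m\xi_j^2\xi_{j+1}.
\]
Both polynomials and their gradients vanish at $x^\circ$. Their derivatives of order $i\le4$ are bounded by $C(1+\nm x)^{4-i}$, uniformly in $m$ and $n$. Also, $P_0$ and $\nm{\nabla P_0}$ depend only on $\nm\xi$, $z$ and $\nm{\chi-zu}$. Hence there are absolute constants $\varepsilon,\delta\in(0,1/4)$ and $\bar r\ge2$ such that $P_i=P_0-\varepsilon R_i$ has the following properties for $i=1,2$:
\begin{enumerate}
\item[(i)] for $\nm x\ge\bar r$, both $P_i$ and $\ip{\nabla P_i}x$ lie between $c\nm x^4$ and $C\nm x^4$;
\item[(ii)] $\nabla^2P_i\succeq I$ on the ball of radius $\delta$ around $x^\circ$;
\item[(iii)] any stationary point other than $x^\circ$ has $\nm x<1/4$.
\end{enumerate}
Direct substitution also gives $P_i\ge3/4$ when $z=0$.

We next exclude stationary points with $\nm x<1/4$. At such a point $\chi=zu$. For $P_1$, the remaining equations include
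\begin{align*}
(2+4\nm\xi^2)s&=\varepsilon(1+z-2z^2),\\
12z^2(z-1)&=\varepsilon s(1-4z).
\end{align*}
The first gives $s>0$, which contradicts the second. For $P_2$, the equations are
\begin{align*}
z^2(12z-12+3\varepsilon\xi_1)&=\varepsilon\xi_m^2,\\
(2+4\nm\xi^2)\xi_j&=\varepsilon(\xi_{j-1}^2+2\xi_j\xi_{j+1}),\quad2\le j\le m,\\
(2+4\nm\xi^2)\xi_1&=\varepsilon(1-z^3+2\xi_1\xi_2).
\end{align*}
The first forces $z=\xi_m=0$. The second then forces $\xi_{m-1}=\dots=\xi_1=0$, and the third reads $0=\varepsilon$. So $x^\circ$ is the only stationary point of each $P_i$, and it is the global minimizer.

\emph{The loss for part (b).} By (i), $\nm{\nabla P_2}\ge cP_2^{3/4}$ for $\nm x\ge\bar r$. By (ii) and compactness, $\nm{\nabla P_2}\ge c_mP_2^{3/4}$ for $\nm x\le\bar r$. The constant $c_m>0$ depends only on $m$, because both sides are functions of $\xi_1,\dots,\xi_m,z$ and the norms of the remaining components of the two blocks.

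Set $f(x)=r^4P_2(x/r)/C_2$ with $0<r\le\min\{1,\gamma'\}$. For a large absolute $C_2$, Assumptions~1 and~2 hold with $L=\beta=1$, and $f\le1$ on $U$. The two gradient inequalities are invariant under this scaling, up to an absolute factor, which proves Remark~\ref{rem:single}. On $U$ outside the ball of radius $r\bar r$, we have $f^\vartheta\le f^{3/4}\le C\nm{\nabla f}$. Inside that ball $f\le Cr^4$, so
\[
f^\vartheta\le Cc_m^{-1}r^{4\vartheta-3}\nm{\nabla f}.
\]
Choosing $r$ small in terms of $m$ and $\vartheta$ gives $f^\vartheta\le\kappa_0\nm{\nabla f}$ on $U$.

\emph{The loss for part (a).} For a large $\Lambda$, define
\begin{align*}
Q&=\Lambda\sum_{j<m}(\xi_j-\xi_{j+1})^2,\\
\tilde P&=P_0+Q-\varepsilon\sqrt m\,\bigl[(1-z^2)\xi_1+z(1-z)\xi_m\bigr].
\end{align*}
Let $\Omega$ be the subspace of $\operatorname{span}\{e_j\}$ orthogonal to $\sum_je_j$, and let $\omega$ be the projection of $x$ onto $\Omega$. Then
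\[
\tilde P=P_1+Q+\ip\omega{V(z)},
\]
where $V$ is quadratic in $z$, independent of $\Lambda$, and $V(1)=0$. Below, $o(1)$ refers to $\Lambda\to\infty$ with $m$ fixed. We have $\nm\omega^2\le o(1)Q$ and $\nabla\tilde P(x^\circ)=0$. We claim that, for large $\Lambda$, $\nm{\nabla\tilde P}\ge c|\tilde P|^{3/4}$ with an absolute $c$, and $\nabla\tilde P\ne0$ outside $x^\circ$. There are four regions.

If $\nm x\ge\bar r$, the term $\ip\omega V$ contributes at most $o(1)(Q+\nm x^4)$ to $\tilde P$ and to $\ip{\nabla\tilde P}x$. By (i), both are comparable to $Q+\nm x^4$. Hence $\nm{\nabla\tilde P}\ge c\tilde P/\nm x\ge c\tilde P^{3/4}$.

If $\nm x\le\bar r$ and $Q\ge1$, then $\ip{\nabla\tilde P}\omega\ge(2-o(1))Q$ and $|\tilde P|\le CQ$. Hence $\nm{\nabla\tilde P}\ge Q/\bar r\ge c|\tilde P|^{3/4}$.

In the other two regions $\nm x\le\bar r$ and $Q\le1$, so $\nm\omega=o(1)$ and $|\tilde P|\le C$. On the convex set $\{Q\le1,\ \nm{x-x^\circ}\le\delta\}$, the Hessian of $Q+\ip\omega V$ is at least $-o(1)I$, because $Q$ absorbs the mixed terms in $\omega$ and $z$. By (ii), $\nabla^2\tilde P\succeq I/2$ on this set, so $0\le\tilde P\le\nm{\nabla\tilde P}^2$, and the claim holds. Finally, suppose $\nm{x-x^\circ}\ge\delta$. The component of $\nabla\tilde P(x)$ orthogonal to $\Omega$ is $\nabla P_1(x-\omega)+o(1)$. Its norm is at least an absolute constant by compactness, since $\nm{\nabla P_1}$ is a fixed function of four scalars and vanishes only at $x^\circ$. This proves the claim.

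Since $\tilde P$ is coercive, $x^\circ$ is its unique minimizer, with value zero. When $z=0$, $\tilde P\ge3/4-o(1)\ge1/2$. Fix such a $\Lambda$ and set $f(x)=r^4\tilde P(x/r)/C_2$. The polynomial $\tilde P-P_0$ has degree at most three, so its contribution to $\nabla^2f$ on $U$ tends to zero with $r$. For $r\le\gamma'$ small in terms of $m$, we obtain $f\in\F(1,1,\kappa_0)$.

\emph{The adversary.} Use a fresh frame $e_1,\dots,e_m$ in each round and the same $u$ in all rounds. At the $j$th query of a round, choose $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to the first $j$ queries of that round. After round $T$, choose $u$ orthogonal to all decisions and queries.

At the $j$th query we then have $\xi_j=\dots=\xi_m=z=0$. Every term of $P_2$ that involves $u$ or some $e_i$ with $i>j$ contains at least three vanishing factors. Every such term of $\tilde P$ contains at least two. So the second-order answer in part (b), and the first-order answer in part (a), depend only on vectors already chosen. The construction is therefore consistent.

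Every loss has minimizer $rx^\circ$ and minimum value zero, so $V_T=0$ and $d_0=r$. Every decision has $z=0$ and incurs a loss of at least $r^4/(2C_2)$. This proves both parts. \hfill$\square$

\end{document}
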